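# Vertex Connectivity via Greedy Replacement of Virtual Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan, Vempala and Vetta gave an $O(\sqrt{n/\epsilon})$-approximation algorithm for the minimum-cost $k$-vertex connected spanning subgraph of a directed or undirected $n$-vertex graph with non-negative edge costs, where $0<\epsilon<1$ and $k\le(1-\epsilon)n$. We give a short proof of their theorem that assumes only the classical facts about network flows. To raise the connectivity by one, we join every ordered pair of vertices by a free *virtual edge*, and then greedily exchange the virtual edges for real ones. One uncrossing argument shows that virtual edges lying in a complete "rectangle" can be charged to disjoint sets of real edges. For every $k<n$, this gives a deterministic polynomial-time algorithm with guarantee $H_kH_n^2$ for directed graphs and $2H_kH_n^2$ for undirected graphs, where $H_j$ is the $j$th harmonic number. Both are at most $36\sqrt n$. Better guarantees are known; our contribution is the simplicity of the proof.

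*Mathematics Subject Classification:* 68W25, 90C35; 05C40, 90C27

## 1. Introduction

A basic task in network design is to build, as cheaply as possible, a network that survives a given number of vertex failures. A graph is *$k$-vertex connected* if it has more than $k$ vertices and stays connected (strongly connected, if it is directed) whenever fewer than $k$ vertices are deleted. The input to the *$k$-vertex connectivity problem* is a $k$-vertex connected graph $G=(V,E)$ with costs $c\colon E\to\mathbb R_+$, and we seek a cheapest $k$-vertex connected spanning subgraph. We write $n=|V|$ and $H_j=1+\frac12+\dots+\frac1j$.

Cheriyan, Vempala and Vetta [5, Theorem 4.1] obtained an approximation guarantee of $O(\sqrt{n/\epsilon})$ for $k\le(1-\epsilon)n$, for both directed and undirected graphs. They apply iterative rounding to the setpair LP (linear program) of Frank and Jordán [8]. Their analysis describes a basic solution by a non-crossing family of setpairs. It handles small families by a theorem of Cheriyan and Vempala [3], and large families by a case analysis of the associated poset.

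Several later results imply this theorem. Following work of Kortsarz and Nutov [11], Fakcharoenphol and Laekhanukit [6] obtained the guarantees $O(\log k\log n)$ and $O(\log^2k)$, and Nutov [13] obtained $O(\log k\log\frac n{n-k})$. (Logarithms in such bounds are taken to be at least one.) Recently, Belgi and Nutov [1] obtained the constants 12 for directed graphs and 23 for undirected graphs, using a structure theorem for extreme points and a metric decomposition.

We prove the guarantee $H_kH_n^2$ for directed graphs, and twice that for undirected graphs, for all $k<n$. This implies the theorem of [5], with no dependence on $\epsilon$, although it is weaker than the guarantees of [1, 6, 13]. The bound is relative to the setpair LP, but the algorithm never solves that LP. It only computes minimum-cost flows and compares costs.

The simplest earlier proof that we know is that of [6], in the form given by Nutov [13, Proposition 1.2 and Section 2.1] (see also Cheriyan and Laekhanukit [2]). It works with the minimal deficient setpairs, called *cores*, and assigns a *halo family* to each core. It has to count and compute the cores, track how they change, and show that distinct halo families use disjoint sets of edges. It must also show that each halo family, once reversed, is an intersecting family whose own cores can be computed. Finally, it calls an exact algorithm for covering intersecting families at LP cost (in [6], the algorithm of Frank and Tardos [9]). Our proof keeps the idea of disjoint edge sets, but it needs no cores, no halo families, and no theorem on intersecting families or rooted connectivity. Theorem 3.1, whose proof is one paragraph, supplies disjointness all the way down to a single pair of vertices, and there an ordinary flow suffices.

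Several ingredients come from earlier work. The uncrossing of setpairs is from [8]. Raising the connectivity in phases, against a scaled LP solution, goes back to Goemans et al. [10]; see [4] for vertex connectivity. Charging subproblems to disjoint sets of edges is the key idea of [6], and the greedy rule that turns it into a harmonic sum appears in [13]. Replacing virtual edges by flows, and virtual stars by rooted solutions, appears in [12, Proposition 2.1], where it is described as essentially known; there, each replacement is charged the whole LP value. Virtual edges are also used to isolate a subfamily in [13, Lemma 2.5]. The steps that are new, as far as we know, are Theorem 3.1 and its use to dismantle the complete set of virtual edges.

Section 2 collects the standard facts on setpairs and flows. Section 3 introduces virtual edges and proves the disjointness theorem, and Section 4 gives the algorithm and its analysis. No result of [5] is used. The results of that paper on basic solutions and on element connectivity are separate statements, and we do not reprove them.

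## 2. Setpairs and Flows

Graphs are directed unless we say otherwise, and $1\le k<n$. Nothing in this section is new.

A *setpair* $W=(W_t,W_h)$ consists of two disjoint *non-empty* subsets of $V$, its *tail* and its *head*. An edge or ordered pair $(u,v)$ *covers* $W$ if $u\in W_t$ and $v\in W_h$. A set of edges covers $W$ if one of its members does. For $F\subseteq E$, let $\delta_F(W)$ be the set of edges of $F$ that cover $W$, and put
$$p(W)=n-|W_t|-|W_h|,\qquad g_F(W)=p(W)+|\delta_F(W)|.$$
For a vector $x$ and a set $Q$ of edges, we write $x(Q)=\sum_{e\in Q}x_e$.

### 2.1. The Setpair Relaxation

**Lemma 2.1.** *The graph $(V,F)$ is $k$-vertex connected if and only if $g_F(W)\ge k$ for every setpair $W$.*

**Proof.** Suppose that deleting a set $X$ of fewer than $k$ vertices destroys strong connectivity. Then $V\setminus X$ splits into the tail and head of a setpair $W$ with $\delta_F(W)=\emptyset$, and $g_F(W)=|X|<k$.

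Conversely, suppose that $g_F(W)<k$, and let $d=|\delta_F(W)|$. Since $n>k$, we have $|W_t|+|W_h|\ge d+2$, so $|W_t||W_h|>d$. Hence there are $u\in W_t$ and $v\in W_h$ such that $F$ has no edge from $u$ to $v$. Delete the vertices outside $W_t\cup W_h$, and for each edge of $\delta_F(W)$ delete an end other than $u$ and $v$. This removes fewer than $k$ vertices and leaves no path from $u$ to $v$. ∎

Thus the optimal cost is at least the optimal value $z^*$ of the following LP.
$$
\text{(LP)}\qquad
\begin{array}{lll}
\text{minimize} & \sum_{e\in E}c_ex_e\\[2pt]
\text{subject to} & x(\delta_E(W))\ge k-p(W) & \text{for every setpair } W,\\[2pt]
& 0\le x_e\le 1 & \text{for every } e\in E.
\end{array}
$$
An undirected graph is $k$-vertex connected exactly when its bidirected version is. So (LP) is also a relaxation of the undirected problem, if $\delta_E(W)$ is read as the set of edges between $W_t$ and $W_h$.

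### 2.2. Uncrossing

Let $W$ and $Y$ be setpairs covered by a common edge. Then their tails meet and their heads meet, so their two *corners*
$$W\oplus Y=(W_t\cap Y_t,\ W_h\cup Y_h),\qquad W\otimes Y=(W_t\cup Y_t,\ W_h\cap Y_h)$$
are setpairs. An ordered pair that covers a corner covers $W$ or $Y$, and one that covers both corners covers both $W$ and $Y$. Also, $p(W\oplus Y)+p(W\otimes Y)=p(W)+p(Y)$, by inclusion–exclusion on the tails and on the heads. Hence, for every $F\subseteq E$,
$$g_F(W\oplus Y)+g_F(W\otimes Y)\le g_F(W)+g_F(Y).\tag{1}$$

### 2.3. Flows

We use the max-flow min-cut theorem and the integrality of minimum-cost flows, in their versions with vertex capacities [7]. Consider a directed network on $V$, possibly with parallel edges, with a source $u$ and a sink $v\ne u$. Its edges have non-negative capacities and costs, and each vertex other than $u$ and $v$ has capacity 1. The *capacity* of a setpair $W$ is $p(W)$ plus the total capacity of the edges that cover $W$.

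**(F1)** A flow of value $\lambda\geq 0$ exists if and only if every setpair covered by $(u,v)$ has capacity at least $\lambda$.

**(F2)** If such a flow exists, and $\lambda$ and the capacities are integers, then some minimum-cost flow of value $\lambda$ is integral, and one can be found in polynomial time.

## 3. Disjoint Charging via Rectangles

This section proves Theorem 3.1, the one structural fact behind the algorithm.

Fix an integer $\ell$ with $0\le\ell<k$, and let $F\subseteq E$ satisfy $g_F(W)\ge\ell$ for every setpair $W$. Think of $F$ as the edges bought so far. Call $W$ *critical* if $g_F(W)=\ell$. We call $(F,K)$ a *state* if $F$ is as above and $K\subseteq V\times V$ covers every critical setpair. The members of $K$ are the *virtual edges*. They need not be edges of $G$, and they may be loops (which cover nothing).

Given a state $(F,K)$ and a set $Z\subseteq K$, define
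$$\mathcal D(Z)=\{W:\ W\text{ is critical, and every virtual edge covering }W\text{ lies in }Z\},$$
$$N(Z)=\{e\in E\setminus F:\ e\text{ covers some member of }\mathcal D(Z)\}.$$
So $\mathcal D(Z)$ consists of the setpairs that depend on $Z$, and $N(Z)$ consists of the real edges that could help to replace $Z$. A *rectangle* is a set $S\times T$, where $S$ and $T$ are non-empty subsets of $V$, not necessarily disjoint. Its *rows* are the sets $\{u\}\times T$ for $u\in S$.

**Theorem 3.1.** *Let $(F,K)$ be a state, and let $Z_1,Z_2$ be disjoint subsets of a rectangle $S\times T\subseteq K$. Then $N(Z_1)$ and $N(Z_2)$ are disjoint.*

**Proof.** Suppose that some edge covers both $W\in\mathcal D(Z_1)$ and $Y\in\mathcal D(Z_2)$. By (1), and since $g_F\ge\ell$, both corners of $W$ and $Y$ are critical. So some virtual edge $(a,a')$ covers $W\oplus Y$, and some virtual edge $(b',b)$ covers $W\otimes Y$. Each of the two covers $W$ or $Y$, and therefore lies in $Z_1\cup Z_2\subseteq S\times T$. Thus $a\in S$ and $b\in T$, so $(a,b)$ is a virtual edge too. But $a\in W_t\cap Y_t$ and $b\in W_h\cap Y_h$, so $(a,b)$ covers both $W$ and $Y$. Hence it lies in both $Z_1$ and $Z_2$, a contradiction. ∎

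**Remark.** The rectangle hypothesis cannot be dropped. Take $\ell=0$ and $F=\emptyset$, and let $K$ be a directed cycle $v_1v_2\dots v_nv_1$ with $n\ge3$. A real edge from $v_1$ to $v_n$ lies in $N(\{(v_i,v_{i+1})\})$ for every $i<n$. This is why we start from all of $V\times V$, and not from a minimal set of virtual edges.

## 4. A Greedy Algorithm for the $k$-Vertex Connectivity Problem

We can now prove the approximation guarantee.

**Theorem 4.1.** *There is a deterministic polynomial-time algorithm that, given a positive integer $k$ and a $k$-vertex connected graph on $n$ vertices with non-negative edge costs, finds a $k$-vertex connected spanning subgraph of cost at most $H_kH_n^2\,z^*$ if the graph is directed, and at most $2H_kH_n^2\,z^*$ if it is undirected. In particular, if $0<\epsilon<1$ and $k\le(1-\epsilon)n$, then the cost is at most $36\sqrt{n/\epsilon}$ times the optimal cost.*

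Let $G$ be directed, and fix an optimal solution $x$ of (LP); it is used only in the analysis. Fix $\ell$ and a state $(F,K)$ as in Section 3. A *replacement* for $Z\subseteq K$ is a set $J\subseteq E\setminus F$ that covers every member of $\mathcal D(Z)$. Adding $J$ to $F$ leaves critical exactly those critical setpairs that $J$ does not cover, so $(F\cup J,K\setminus Z)$ is again a state. The *budget* of $Z$ is
$$\beta(Z)=\frac1{k-\ell}\sum_{e\in N(Z)}c_ex_e .$$

We obtain Theorem 4.1 by applying the next result once for each $\ell$.

**Theorem 4.2.** *Given a state $(F,K)$ and a rectangle $Z=S\times T\subseteq K$, one can find in polynomial time a replacement for $Z$ of cost at most $H_{|S|}H_{|T|}\,\beta(Z)$.*

We begin with the case of a single virtual edge.

**Lemma 4.3.** *If $Z=\{(u,v)\}\subseteq K$, then a replacement for $Z$ of cost at most $\beta(Z)$ can be found with at most one minimum-cost flow computation.*

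**Proof.** Every member of $\mathcal D(Z)$ is covered by $(u,v)$. If $u=v$, then $\mathcal D(Z)$ is empty and we return $\emptyset$. Otherwise, form the network with source $u$ and sink $v$ whose edge set is the disjoint union of $E$ and $K\setminus Z$. All edges, and all vertices other than $u$ and $v$, have capacity 1. The edges of $F$ and $K\setminus Z$ are free, and each $e\in E\setminus F$ costs $c_e$.

We claim that there is a flow of value $\ell+1$ and cost at most $\beta(Z)$. To see this, lower the capacity of each $e\in E\setminus F$ to $x_e/(k-\ell)$ if $e\in N(Z)$, and to 0 otherwise. Now every flow costs at most $\beta(Z)$. A setpair outside $\mathcal D(Z)$ has capacity at least $\ell+1$, because either it is not critical, or it is critical and covered by $K\setminus Z$. For $W\in\mathcal D(Z)$, we have $\delta_{E\setminus F}(W)\subseteq N(Z)$, and the constraints of (LP) give
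$$x(\delta_{E\setminus F}(W))\ \ge\ k-p(W)-|\delta_F(W)|\ =\ k-\ell .$$
So $W$ also has capacity at least $g_F(W)+1=\ell+1$. The claim follows from (F1).

Using (F2), find an integral minimum-cost flow of value $\ell+1$ in the unit-capacity network, and let $J$ be the set of edges of $E\setminus F$ that it uses. By the claim, $c(J)\le\beta(Z)$. Applying (F1) to the subnetwork formed by $F$, $J$ and $K\setminus Z$, we get $\ell+|\delta_J(W)|\ge\ell+1$ for each $W\in\mathcal D(Z)$. So $J$ is a replacement. ∎

**Proof of Theorem 4.2.** We use the following recursive procedure.

> **Replace**$(F,K,Z)$
>
> 1. If $|Z|=1$, return the set given by Lemma 4.3.
> 2. Split $Z$ into parts $Z_1,\dots,Z_m$: into its rows if it has more than one row, and into its single elements otherwise.
> 3. Compute $J_i=\textbf{Replace}(F,K,Z_i)$ for each $i$, and let $J_j$ be the cheapest of these sets.
> 4. Return $J_j\cup\textbf{Replace}(F\cup J_j,\ K\setminus Z_j,\ Z\setminus Z_j)$.

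Let $q=|S|$ and $r=|T|$. We show by induction on $|Z|$ that the procedure returns a replacement of cost at most $H_qH_r\,\beta(Z)$, and that it calls Lemma 4.3 at most $q^2r^2$ times. The lemma settles the case $|Z|=1$, so assume that $|Z|>1$. The parts $Z_i$ and the remainder $Z\setminus Z_j$ are then smaller rectangles.

By induction, $J_j$ is a replacement for $Z_j$, so the call in Step 4 is made in a state. Since $(K\setminus Z_j)\setminus(Z\setminus Z_j)=K\setminus Z$, the setpairs that this call must cover are exactly the members of $\mathcal D(Z)$ not covered by $J_j$. Therefore the set returned is a replacement for $Z$, and the budget of the call in Step 4 is at most $\beta(Z)$.

By Theorem 3.1, the sets $N(Z_1),\dots,N(Z_m)$ are disjoint subsets of $N(Z)$. Hence some part has budget at most $\beta(Z)/m$, and $J_j$ costs no more than the replacement found for that part. By induction, the cost of the set returned is at most
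$$
\begin{array}{ll}
\dfrac{H_r\,\beta(Z)}{q}+H_{q-1}H_r\,\beta(Z)=H_qH_r\,\beta(Z) & \text{if } q>1,\\[10pt]
\dfrac{\beta(Z)}{r}+H_{r-1}\,\beta(Z)=H_r\,\beta(Z) & \text{if } q=1.
\end{array}
$$
The number of calls to Lemma 4.3 is at most $qr^2+(q-1)^2r^2\le q^2r^2$ in the first case, and at most $r+(r-1)^2\le r^2$ in the second. These calls are the leaves of the recursion tree, and every other node has at least two children, so the running time is polynomial. ∎

**Proof of Theorem 4.1.** Let $G$ be directed. Start with $F=\emptyset$, so that $g_F\ge0$. For $\ell=0,1,\dots,k-1$ in turn, add to $F$ the set
$$\textbf{Replace}(F,\ V\times V,\ V\times V).$$
If $g_F\ge\ell$ at the start of phase $\ell$, then $(F,V\times V)$ is a state, and $\mathcal D(V\times V)$ is the family of all critical setpairs. So $g_F\ge\ell+1$ at the end of the phase. By Lemma 2.1, the final graph $(V,F)$ is $k$-vertex connected. The budget in phase $\ell$ is at most $z^*/(k-\ell)$, so Theorem 4.2 gives
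$$c(F)\ \le\ \sum_{\ell=0}^{k-1}\frac{H_n^2\,z^*}{k-\ell}\ =\ H_kH_n^2\,z^*.$$
The algorithm makes at most $kn^4$ minimum-cost flow computations.

If $G$ is undirected, replace each edge by two opposite directed edges of the same cost. Copying an optimal LP solution to both directions shows that the directed instance has LP value at most $2z^*$. Run the directed algorithm, and keep each edge of $G$ that was bought in at least one direction. The resulting graph is $k$-vertex connected and costs at most $2H_kH_n^2\,z^*$.

Finally, $H_kH_n^2\le(1+\ln n)^3\le18\sqrt n$, because the maximum of $(1+y)^3e^{-y/2}$ over $y\ge0$ is $216e^{-5/2}<18$. Since $\sqrt n\le\sqrt{n/\epsilon}$ and $z^*$ is at most the optimal cost, the last assertion of the theorem follows. ∎
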